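\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Tight Communication Bounds for Nonconvex Decomposition with Two Coupling Variables or Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A decomposition algorithm spends local computation in order to save communication. We determine how much can be saved when the blocks of a nonconvex problem share two scalar variables. Even if the blocks have unlimited computing power, every randomized algorithm that finds an $\epsilon$-stationary point must exchange $\Omega(\epsilon^{-1/2}/\log^2(1/\epsilon))$ bits. For any fixed number of blocks, $O(\epsilon^{-1/2}\log(1/\epsilon))$ bits suffice. The same bounds hold for two blocks joined by two consensus constraints. Thus the polylogarithmic communication that is possible for convex problems, or with one coupling variable, is lost with two. The proof also shows that two-party local search on the $N\times N$ grid requires $\Omega(N/\log^2N)$ bits, which is optimal up to logarithmic factors. For that problem, earlier work gave a polynomial bound in dimension three and the optimal exponent in dimension 119.
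\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} optimization problems consist of blocks that interact through a few variables or constraints. Decomposition methods let each block solve its own subproblem, while a master coordinates them with short messages \cite{palomar}. For convex problems with a fixed number of coupling variables, accuracy $\epsilon$ can be reached with a number of bits polynomial in $\log(1/\epsilon)$ \cite{tl}.

For nonconvex problems, the usual goal is a stationary point. Existing algorithms rely on successive convex approximation \cite{scutari} or augmented Lagrangians \cite{sunsun}. Zhai, Cui, and Tsang \cite{zct} instead decompose the nonconvex problem directly, so as to keep its structure, and prove local convergence. Each of their examples has a single coupling variable or coupling constraint. This raises a basic question: how fast can any decomposition algorithm be when the coupling has very low dimension?

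Oracle lower bounds do not answer this question. In the plane, finding an $\epsilon$-stationary point takes about $\epsilon^{-1/2}$ evaluations of the objective and its gradient \cite{vavasis,bm,hz}. See \cite{zss} for higher-order smoothness and \cite{sunhong} for distributed first-order methods. A block, however, knows its entire function. It can solve subproblems globally and send any summary of the results.

Communication lower bounds allow such operations. Babichenko, Dobzinski, and Nisan \cite{bdn} study local search for a sum of two functions held by different parties. They prove a polynomial bound on the $N\times N\times2$ grid and an optimal bound on a grid of dimension 119. Babichenko and Rubinstein \cite{br} treat mixed equilibria of potential games, using a potential in growing dimension. These constructions are not planar. We know of no earlier polynomial lower bound in the plane, either for local minima or for the larger set of stationary points. Our contributions are as follows.

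1) We prove that two blocks with two coupling variables must exchange $\Omega(\epsilon^{-1/2}/\log^2(1/\epsilon))$ bits (Theorem~\ref{thm:lower}). The algorithm may be randomized and may return any approximate stationary point, including a saddle point.

2) We match the exponent for blocks of arbitrary size (Theorem~\ref{thm:upper}), by adapting the trapping method of \cite{bm,hz} to nonsmooth optimal value functions.

3) We extend both bounds to two consensus constraints (Theorem~\ref{thm:dual}) and to local search on the planar grid (Theorem~\ref{thm:grid}).

The lower bound uses several known ideas. The objective contains a hidden descending valley, as in \cite{vavasis}. Its course is a multiscale unpredictable walk, as in \cite{hm,bm}. A second solution is planted so that it cannot be told from the first, following \cite{rw,hn,gp}. Secret shares are rounded locally with occasional errors, as in homomorphic secret sharing \cite{bgi}. The new step is a planar landscape in which the blocks steer the valley jointly, while neither can see it and the rounding errors create no stationary points.

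Section~\ref{sec:pre} gives the model. Sections~\ref{sec:lower} and~\ref{sec:upper} establish the lower and upper bounds. Section~\ref{sec:ext} presents the extensions, and Section~\ref{sec:con} concludes.

\textbf{Notation}: We write $\mathcal I\triangleq\{1,\dots,I\}$, $\|\cdot\|$ for the Euclidean norm, and $N_{\mathcal C}(\mathbf x)$ for the normal cone of a convex set $\mathcal C$ at $\mathbf x$. The subscripts $\xi$ and $\eta$ denote partial derivatives.

\textbf{General Statements}: All constants, including $c$, $C$, and those hidden by $O$, $\Omega$, and $\Theta$, are absolute. We do not optimize them, and some are very large.

\section{Preliminaries}\label{sec:pre}

Let $I\ge2$ and $\mathcal Y\triangleq[0,1]^2$. Consider
\begin{align*}
\mathcal P^{pd}:\ \min_{\mathbf x,\mathbf y}\ &f(\mathbf x,\mathbf y)\triangleq\sum_{i\in\mathcal I}f_i(\mathbf x_i,\mathbf y)\\
s.t.\ &\mathbf x_i\in\mathcal X_i,\ i\in\mathcal I,\qquad \mathbf y\in\mathcal Y.
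\end{align*}

\begin{assumption}\label{as}
Each $\mathcal X_i$ is nonempty, compact, and convex. On $\mathcal X_i\times\mathcal Y$, we have $|f_i|\le1$, and $\nabla f_i$ is $1$-Lipschitz.
\end{assumption}

\begin{definition}[Approximate Stationary Points]
A feasible point is $\epsilon$-stationary if $-\nabla f$ is within distance $\epsilon$ of the normal cone of the feasible set at that point.
\end{definition}

\begin{definition}[Decomposition Algorithms]
Block $i$ knows only $(f_i,\mathcal X_i)$. The blocks share random coins, have unlimited computing power, and broadcast bits. At the end, each block outputs its own variable, and block~1 also outputs $\mathbf y$. The output must be $\epsilon$-stationary with probability at least $2/3$ on every instance. The cost is the worst-case number of bits broadcast.
\end{definition}

A master without data of its own can be simulated from the broadcasts. Hence the model contains finite-precision implementations of the algorithms in \cite{palomar,scutari,sunsun,zct}. With two blocks, we call them Alice and Bob.

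We reduce from the following problem. Fix an integer $K\ge2$. Alice holds $\mathbf a\in\{0,\dots,K\}^m$ and Bob holds $\mathbf b\in\{0,\dots,K\}^m$. Coordinate $t$ is \emph{idle} if $b_t-a_t\in\{0,1\}$, and \emph{active} if $(a_t,b_t)=(0,K)$.

\begin{lemma}[Gap $\ell_\infty$ Bound \cite{bjks}]\label{lem:gap}
Suppose that a randomized protocol accepts with probability at least $2/3$ if all coordinates are idle, and at most $1/2$ if one is active and the others are idle. Then it uses $\Omega(m/K^2)$ bits.
\end{lemma}
\begin{IEEEproof}
Appendix~\ref{app:gap} recalls the argument of \cite{bjks} for this promise.
\end{IEEEproof}

\section{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For $I\ge2$ and sufficiently small $\epsilon$, every decomposition algorithm for Problem $\mathcal P^{pd}$ under Assumption~\ref{as} has cost
\[
\Omega\big(\epsilon^{-1/2}/\log^2(1/\epsilon)\big).
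\]
This holds even if only two functions $f_i$ are nonzero, and they are infinitely differentiable and depend only on $\mathbf y$.
\end{theorem}

In particular, an algorithm that exchanges $O(1)$ numbers of $O(\log(1/\epsilon))$ bits per iteration needs $\Omega(\epsilon^{-1/2}/\log^3(1/\epsilon))$ iterations, however it solves its subproblems.

The hard objective consists of many parallel troughs. All descend to the left, except for one slightly deeper trough, which descends to the right. Stationary points occur only where that trough ends. We first describe its possible routes, then the mechanism that moves troughs sideways, and then how its depth is shared between the blocks.

\subsection{Bricks and Paths}

Let $n=2^L$ be large, $R\triangleq4(L+1)$, and $V\triangleq(L+1)(R+1)+2$. There are $2Vn$ layers, grouped into $n$ consecutive stages of $2V$ layers. Layer $\tau$ has one \emph{brick} for each pair of positions $(j,j+1)$ with $-1\le j\le Vn$ and $j\equiv\tau\pmod2$. A \emph{configuration} gives each brick one of the states empty, low, high, and up.

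A vector $\mathbf v\in\{0,\dots,V\}^n$ defines a configuration $P(\mathbf v)$ as follows. A token starts at position $0$ and passes through the layers. In stage $t$, on the first $v_t$ occasions on which it enters a brick at the lower position, it leaves at the upper position. These bricks have state up. In every other brick that it visits, it keeps its position, and the state is low or high accordingly. Unvisited bricks are empty. There are enough occasions, since one occurs in any two consecutive layers. The final position is $\sum_tv_t$.

\subsection{Conveyors}

We work in a plane with points $\mathbf z=(\xi,\eta)$. The \emph{cell} in column $i$ and row $j$ is $[i,i+1]\times[j-\frac12,j+\frac12]$. \emph{Lane} $l$ is row $10l$. Fix a smooth, even, $10$-periodic function $w:\mathbb R\to[0,1]$ such that, modulo $10$,
\[
w=0\text{ on }[-\tfrac14,\tfrac14],\qquad w=1\text{ on }[5-\tfrac14,5+\tfrac14],
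\]
and $w'\ne0$ elsewhere. We call these two kinds of intervals \emph{floors} and \emph{crests}.

We define a function $W(\xi,\eta)$ by modifying $w(\eta)$ in regions called \emph{conveyors}. A conveyor has an owner, a public range of lanes $[l,l']$, and a public bound $\bar q$. The owner chooses a shift $q\in\{0,\dots,\bar q\}$. For an upward conveyor, put
\[
\eta_0\triangleq10(l-\bar q-1),\qquad\eta_1\triangleq10l'+15.
\]
The conveyor occupies $5\bar q+4$ columns, and $W=w$ in the first and last of them. Let $\chi(\xi)$ denote a smooth nondecreasing step from $0$ to $1$ in the interior of a column. The other columns perform three operations.
\begin{enumerate}
\item In one column, $W=w+\chi(1-w)$ on $[\eta_1,\eta_1+10q]$. This fills $q$ troughs.
\item In the next $5\bar q$ columns,
\[
W=\begin{cases}
0,&\eta\in[\eta_0,\eta_0+\Delta(\xi)],\\
w(\eta-\Delta(\xi)),&\eta\in[\eta_0+\Delta(\xi),\eta_1+\Delta(\xi)],\\
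1,&\eta\in[\eta_1+\Delta(\xi),\eta_1+10q].
\end{cases}
\]
The smooth function $\Delta$ starts at $0$ and increases by $2$ in each of the first $5q$ of these columns. Each increase takes place in a short \emph{moving interval}, specified below. Otherwise, $\Delta$ is constant.
\item In one column, $W=\chi w$ on $[\eta_0,\eta_0+10q]$. This restores the profile $w$.
\end{enumerate}
At all other heights, $W=w$. A downward conveyor is the mirror image. A conveyor alters $W$ only within $\bar q+2$ lanes of its range. Its \emph{labeled cells} are those in its columns and in rows $10l,\dots,10l'$. Near them, $W$ is a translate of $w$. Outside the moving intervals, its floors there are centered on even rows and its crests on odd rows.

Position $j$ is represented by lane $1000j$. In each brick, Alice holds $u_1\in\mathbb Z_4$ and Bob holds $u_2\in\mathbb Z_4$. We identify $\mathbb Z_4$ with $\{0,1,2,3\}$ and use the gadget of \cite{gp}:
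\[
g(u_1,u_2)\triangleq\begin{cases}1,&u_1+u_2\in\{2,3\}\pmod 4,\\0,&\text{otherwise.}\end{cases}
\]
Let $l_*\triangleq1000j+495$. The brick on $(j,j+1)$ consists of the following conveyors, from left to right.
\begin{enumerate}
\item Alice moves its two positions to lanes $l_*$ and $l_*+10$, using 495 successive pairs of conveyors with $q=\bar q=1$ and ranges of two lanes.
\item Alice shifts up by $100u_1$, with range $[l_*,l_*+310]$ and $\bar q=300$.
\item For all $u\in\{0,1,2,3\}$ in parallel, Bob shifts up by $10g(u,u_2)$, with range $[l_*+100u,l_*+100u+10]$ and $\bar q=10$.
\item Alice reverses Step 2 and then Step 1.
\end{enumerate}
Different conveyors alter disjoint regions. If $g(u_1,u_2)=0$, both entering floors leave at their original positions. If $g(u_1,u_2)=1$, the lower one leaves at the upper position.

\subsection{Labels}

Divide each cell into $Q\triangleq k^2$ square \emph{pixels}, numbered $0,\dots,Q-1$, where $k\triangleq10^7$. Put $r\triangleq2Q$ and $M\triangleq r^2$. For any configuration $P$, the distribution $\mathcal D(P)$ generates labels independently for each brick.

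First, $(u_1,u_2)$ is uniform subject to the condition that $g(u_1,u_2)=1$ exactly when the state is up. In a nonempty brick, follow the floor that enters at the token's position. A labeled cell is \emph{deep} if the center line of this floor visits it. Let $s=1$ for deep cells and $s=0$ for the other labeled cells. These bits depend only on the state and $u_1$, and not on where the moving intervals lie within their columns.

Next, independently for each labeled cell, Alice receives a uniform $\alpha\in\mathbb Z_M$, and Bob receives
\begin{equation}\label{eq:label}
\beta=\alpha+rs+\nu\pmod M,
\end{equation}
where $\nu$ is an independent uniform bit. For pixel $p$, define
\[
z_p(\alpha)\triangleq(\alpha-p(2r+1))\bmod M,\quad
\phi_p(\alpha)\triangleq\lfloor z_p(\alpha)/r\rfloor.
\]
The pixel is \emph{flagged} if $z_p(\alpha)\equiv-1\pmod r$ or $z_p(\alpha)\ge M-r$. If it is not flagged, then $z_p(\alpha)+rs+\nu<M$, and adding $\nu$ does not change the quotient by $r$. Hence
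\begin{equation}\label{eq:decode}
\phi_p(\beta)-\phi_p(\alpha)=s.
\end{equation}
The numbers $p(2r+1)$ are distinct modulo $r$ and more than $r$ apart in $\mathbb Z_M$. Thus each cell has at most two flagged pixels. Alice knows them. Bob knows four candidates for $\alpha$, and hence a set of at most eight pixels containing them.

A conveyor has at most $3101$ labeled cells per column. Its owner can therefore choose each moving interval to have length $1/k$, to lie in the middle half of its column, and to be more than $5/k$ from the $\xi$-projection of every flagged pixel of the conveyor. This choice uses only the owner's labels. All choices here and below follow fixed local rules.

\subsection{Objective Functions}

Place the layers between $\xi=\ell$ and $\xi=\xi_1$. Choose $Y\equiv5\pmod{10}$ so that all conveyors lie in $|\eta|\le Y-10$, and set $W=1$ for $|\eta|\ge Y$. The integer $\ell$ can be chosen with
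\[
\ell\ge Y+10,\qquad\xi_1\le2\ell,\qquad\ell=\Theta(n\log^2n).
\]
On $[\xi_1+1,\xi_1+2]$, replace $W$ by $W+\chi(1-W)$, and set $W=1$ further right.

\textbf{Depth:} Consider the function that equals $\phi_p(\beta)-\phi_p(\alpha)$ on pixel $p$ of each labeled cell, equals $1$ on row $0$ for $\xi<\ell$, and vanishes elsewhere. Let $T$ be its convolution with a nonnegative radial mollifier of radius $1/k$.

\textbf{Detours:} Alice narrows the floors and crests so that they avoid the flagged pixels. For each row $j$, take the open $4/k$-neighborhood of the $\xi$-projections of its flagged pixels. Each component involves at most four pixels, because five consecutive ones would lie in only two cells. For each component, choose
\begin{itemize}
\item a height $\eta_*\in[j-\frac18,j+\frac18]$ more than $4/k$ from the $\eta$-projections of its pixels;
\item a smooth $\zeta:\mathbb R\to[0,1]$, supported in the component, that equals $1$ within $2/k$ of their $\xi$-projections.
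\end{itemize}
Let $\psi(t)=e^{-1/t}$ for $t>0$ and $\psi(t)=0$ otherwise. Fix a smooth cutoff $\omega$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac25,\frac25]$. Let $S$ be the sum, over all rows and components, of the smooth functions
\begin{equation}\label{eq:detour}
(-1)^j\omega(\eta-j)\,\psi\big(|\eta-\eta_*|-\tfrac1k-1+\zeta(\xi)\big).
\end{equation}
Each term vanishes where its $\zeta$ does.

For constants $H_1\gg H_2\gg1$, set
\[
G\triangleq1+H_1W+H_2S-2T\qquad(\xi\ge\ell-2).
\]
Near $\xi=\ell-2$, this is a public function $G_1(\eta)$. Fix a smooth nondecreasing $\varsigma$ with $\varsigma(t)\le t$ everywhere, $\varsigma(t)=t$ for $t\le\frac34$, and $\varsigma(t)=1$ for $t\ge2$. Put $G_0=\varsigma(G_1)$ on $|\eta|\le5$ and $G_0=1$ elsewhere. Then $G_0\le G_1$, and $G_0$ is smooth and nondecreasing in $|\eta|$. Set $G=(1-\chi)G_0+\chi G_1$ on $[\ell-3,\ell-2]$ and $G=G_0$ further left.

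By construction, $G=G_A+G_B$, where $G_A$ depends only on Alice's labels and $G_B$ only on Bob's. Bob's part consists of his conveyor modifications and his terms in $T$. Derivatives of each fixed order of both parts are bounded by constants. Define $F\triangleq(\xi+\ell)G$, and define $F_A$ and $F_B$ likewise. For a constant $\theta\ge1$, the map
\[
\mathbf z(\mathbf y)\triangleq2\ell\,\big(y_1+y_2,\ \theta(y_1-y_2)\big)
\]
sends $\mathcal Y$ onto the rhombus $\mathcal R\triangleq\{|\eta|\le\theta\min(\xi,4\ell-\xi)\}$. The hard instance is
\begin{equation}\label{eq:instance}
f_1(\mathbf y)\triangleq c_0\ell^{-3}F_A(\mathbf z(\mathbf y)),\quad
f_2(\mathbf y)\triangleq c_0\ell^{-3}F_B(\mathbf z(\mathbf y)).
\end{equation}
For a small constant $c_0>0$, it satisfies Assumption~\ref{as} for all labels.

\subsection{Theoretical Analysis}

Let $\mathbf z_{\mathbf v}\triangleq(\xi_1,10^4\sum_tv_t)$ be the end of the deep trough of $P(\mathbf v)$. The first lemma excludes stationary points elsewhere.

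\begin{lemma}\label{lem:descent}
There are constants $H_1,H_2,\theta$, and $\rho>0$ such that the following holds for large $n$, every $\mathbf v$, and all labels in the support of $\mathcal D(P(\mathbf v))$. For each $\mathbf z\in\mathcal R$ with $\|\mathbf z-\mathbf z_{\mathbf v}\|>2$, there is $\mathbf d\in\{\pm(1,\theta),\pm(1,-\theta)\}$ with
\[
\mathbf z+t\mathbf d\in\mathcal R,\quad\mathbf d^T\nabla F(\mathbf z+t\mathbf d)\le-\tfrac12,\quad t\in[0,\rho].
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:descent}.
\end{IEEEproof}

We call $P_1,\dots,P_m$ \emph{disjoint modifications} of $P_0$ if the sets of bricks on which they differ from $P_0$ are pairwise disjoint.

\begin{lemma}\label{lem:sim}
There is a constant $K$ with the following property. Given disjoint modifications $P_1,\dots,P_m$ of $P_0$, Alice and Bob can convert $(\mathbf a,\mathbf b)$ into labels using shared coins and no communication. The labels have law exactly $\mathcal D(P_0)$ if all coordinates are idle. They have law exactly $\mathcal D(P_t)$ if coordinate $t$ is active and the others are idle.
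\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:sim}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Alice can simulate any zero blocks, so assume $I=2$. Let $n$ be the largest power of two for which $3\epsilon\le c_0\ell^{-2}$. Then $n=\Omega(\epsilon^{-1/2}/\log^2(1/\epsilon))$, and it suffices to show that the cost is $\Omega(n)$.

Let $E_{\mathbf v}$ be the event that the output satisfies $\|\mathbf z(\mathbf y)-\mathbf z_{\mathbf v}\|\le2$. For labels from $\mathcal D(P(\mathbf v))$ and any $\mathbf y$ violating this inequality, Lemma~\ref{lem:descent} gives a feasible signed coordinate direction $\mathbf e$ with
\begin{equation}\label{eq:slope}
\mathbf e^T\nabla(f_1+f_2)(\mathbf y)\le-c_0\ell^{-2}\le-3\epsilon.
\end{equation}
Hence $E_{\mathbf v}$ has probability at least $2/3$ under $\mathcal D(P(\mathbf v))$.

\emph{Comparing two paths.} Let $\mathbf v^{\pm t}$ be obtained from $\mathbf v$ by adding $\pm2$ to coordinates $t,\dots,n$. The \emph{union} of $\mathbf v$ and $\mathbf v^{+t}$ is the configuration that agrees with $P(\mathbf v^{+t})$ on the bricks visited by that path, and with $P(\mathbf v)$ elsewhere. The events $E_{\mathbf v}$ and $E_{\mathbf v^{+t}}$ are disjoint. Say that one of the two vectors \emph{loses} to the other if its event has probability at most $1/2$ on labels drawn for the union. At least one of them loses.

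\emph{Finding a path that loses often.} For each dyadic interval $J\subseteq\{1,\dots,n\}$, draw $X_J$ independently and uniformly from $\{2,\dots,R+1\}$. Put $v_t=\sum_{J\ni t}X_J$. Then $\mathbf v$ and all $\mathbf v^{\pm t}$ lie in $\{0,\dots,V\}^n$. The set $\{t,\dots,n\}$ is a disjoint union of at most $L+1$ dyadic intervals, and adding $2$ to their variables produces $\mathbf v^{+t}$. The total variation distance between the laws of $\mathbf v$ and $\mathbf v^{+t}$ is therefore at most $2(L+1)/R=1/2$. Consequently,
\[
\Pr[\mathbf v\text{ loses to }\mathbf v^{+t}]+\Pr[\mathbf v\text{ loses to }\mathbf v^{-t}]\ge\tfrac12.
\]
Summing over $t$, we can fix a vector $\mathbf v$ and a sign such that $\mathbf v$ loses to $\mathbf v^{\pm t}$ for $m\ge n/4$ values of $t$.

\emph{Reduction.} The union for $t$ differs from $P(\mathbf v)$ only on bricks visited by $\mathbf v^{\pm t}$ in stages $t,\dots,n$. Let $t<t'$. At the start of stage $t'$, the positions of $\mathbf v^{\pm t}$ and $\mathbf v^{\pm t'}$ differ by the even number $2(t'-t)$. From then on, they make the same moves and never share a brick. The $m$ unions are thus disjoint modifications of $P(\mathbf v)$.

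Given $(\mathbf a,\mathbf b)$, the parties generate labels by Lemma~\ref{lem:sim}, run the algorithm on \eqref{eq:instance}, and accept if $E_{\mathbf v}$ occurs. Announcing the result costs one bit. This protocol satisfies the hypothesis of Lemma~\ref{lem:gap}, so the cost is $\Omega(m)=\Omega(n)$.
\end{IEEEproof}

\section{Matching Primal Decomposition Algorithm}\label{sec:upper}

Define the optimal value functions
\[
f_i^*(\mathbf y)\triangleq\min_{\mathbf x_i\in\mathcal X_i}f_i(\mathbf x_i,\mathbf y),\qquad f^*\triangleq\sum_{i\in\mathcal I}f_i^*.
\]
The function $f^*$ need not be differentiable. However, $f^*-\frac I2\|\cdot\|^2$ is concave, since a minimum of concave functions is concave. This property is enough for the parallel trap of \cite{bm,hz}.

Let $\epsilon\in(0,1]$, $\delta\triangleq1/\lceil4I/\epsilon\rceil$, and $\kappa\triangleq c(\epsilon/I)^3$, where $c$ is small. The master works on the grid of spacing $\delta$ in $\mathcal Y$. To \emph{evaluate} a point, each block reports $f_i^*$ there, rounded down to a multiple of $\kappa/I$. Let $\hat f$ be the sum of the reports. Algorithm~\ref{alg} gives the procedure.

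\begin{algorithm}[t]
\caption{Trapping Primal Decomposition}\label{alg}
\begin{algorithmic}[1]\small
\STATE \textbf{initialization}: Set $\mathcal B=\mathcal Y$, $\mathbf p=\mathbf 0$, and $\sigma=0$. Evaluate $\mathbf p$.
\WHILE{the longer side of $\mathcal B$ has length $d>12\delta$}
\STATE Take the two grid segments across $\mathcal B$, perpendicular to this side, at distance $\delta\lfloor d/(3\delta)\rfloor$ from its ends.
\STATE Set $h=c\min\{d/\log(I/\epsilon),\ d^{3/4}\sqrt{\epsilon/I}\}$.
\STATE Evaluate $O(d/h)$ grid points so that every other grid point of each segment lies between two of them at most $h$ apart.
\STATE Replace $\mathbf p$ by a minimizer of $\hat f(\mathbf q)+\sigma\|\mathbf q-\mathbf p\|$ over these points and $\mathbf p$.
\STATE Cut $\mathcal B$ along the segment farther from $\mathbf p$, and keep the part containing $\mathbf p$.
\STATE Set $\sigma\gets\sigma+7(\epsilon h+Ih^2+2\kappa)/d$.
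\ENDWHILE
\STATE Evaluate all grid points of $\mathcal B$ and apply Step 6 to them.
\STATE Output $\mathbf y=\mathbf p$ and optimal points $\mathbf x_i$ of the subproblems at $\mathbf p$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as}, Algorithm~\ref{alg} returns an $\epsilon$-stationary point of Problem $\mathcal P^{pd}$. Each block sends $O(\sqrt{I/\epsilon}\log(I/\epsilon))$ bits.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The algorithm solves the subproblems globally, as the model permits. Together, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that, for fixed $I$, no other kind of message improves on optimal values by more than a factor $O(\log^3(1/\epsilon))$.

\section{Extensions}\label{sec:ext}

\subsection{Coupling Constraints}

Let $f_1$ and $f_2$ be bounded in absolute value by $1$ and have $1$-Lipschitz gradients on $\mathcal Y$. Consider
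\begin{align*}
\mathcal P^{dd}:\ \min_{\mathbf x_1,\mathbf x_2\in\mathcal Y}\ &f_1(\mathbf x_1)+f_2(\mathbf x_2)\\
s.t.\ &\mathbf x_1-\mathbf x_2=\mathbf 0.
\end{align*}
Since dual methods may violate the coupling constraints, we call $(\mathbf x_1,\mathbf x_2)\in\mathcal Y^2$ $\epsilon$-stationary if $\|\mathbf x_1-\mathbf x_2\|\le\epsilon$ and
\[
\|\nabla f_1(\mathbf x_1)+\boldsymbol\lambda+\mathbf n_1\|+\|\nabla f_2(\mathbf x_2)-\boldsymbol\lambda+\mathbf n_2\|\le\epsilon
\]
for some $\boldsymbol\lambda$ and $\mathbf n_i\in N_{\mathcal Y}(\mathbf x_i)$.

\begin{theorem}\label{thm:dual}
The bounds of Theorems~\ref{thm:lower} and~\ref{thm:upper}, with $I=2$, hold for Problem $\mathcal P^{dd}$.
\end{theorem}
\begin{IEEEproof}
For the upper bound, run Algorithm~\ref{alg} on $f_1(\mathbf y)+f_2(\mathbf y)$, and take $\mathbf x_1=\mathbf x_2=\mathbf y$ and $\boldsymbol\lambda=\nabla f_2(\mathbf y)$.

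For the lower bound, use \eqref{eq:instance} and let $\mathbf x_1$ play the role of $\mathbf y$. The direction $\mathbf e$ in \eqref{eq:slope} is feasible for a length $\rho/(2\ell)>\epsilon$. It is therefore also feasible at any $\mathbf x_2$ within $\epsilon$ of $\mathbf x_1$. Hence
\[
\mathbf e^T\big(\nabla f_1(\mathbf x_1)+\nabla f_2(\mathbf x_2)+\mathbf n_1+\mathbf n_2\big)\le-2\epsilon,
\]
which excludes $\epsilon$-stationarity. The rest of the proof is unchanged.
\end{IEEEproof}

Requiring one coordinate to agree exactly gives the same bounds for one coupling variable together with one such constraint, a case of the two-level structure in \cite{zct}.

\subsection{Local Search in the Plane}

\begin{theorem}\label{thm:grid}
Let Alice and Bob hold integer functions on the $N\times N$ grid graph, with absolute values at most $N^2$. Finding a local minimum of their sum with probability $2/3$ requires $\Omega(N/\log^2N)$ bits.
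\end{theorem}
\begin{IEEEproof}
Choose the largest power of two $n$ for which $t\triangleq2\ell/(N-1)\le\rho$. Then $t=\Theta(1)$ and $n=\Omega(N/\log^2N)$. On the uniform grid in $\mathcal Y$, give the parties $\lfloor8F_A(\mathbf z(\mathbf y))/t\rfloor$ and $\lfloor8F_B(\mathbf z(\mathbf y))/t\rfloor$, which are $O(N)$ in absolute value. By Lemma~\ref{lem:descent}, each vertex with $\|\mathbf z(\mathbf y)-\mathbf z_{\mathbf v}\|>2$ has a neighbor at which the sum is smaller by at least $4-2$. The proof of Theorem~\ref{thm:lower} now applies.
\end{IEEEproof}

Divide and conquer finds a local minimum with $O(N)$ evaluations \cite{ltt}, and hence with $O(N\log N)$ bits.

\section{Conclusion and Future Work}\label{sec:con}

With two coupling variables and a fixed number of blocks, nonconvex decomposition has communication complexity $\epsilon^{-1/2}$, up to logarithmic factors. With one coupling variable, each segment in Algorithm~\ref{alg} becomes a point, and the cost is $O(\log^2(1/\epsilon))$. Two is therefore the least number of coupling variables that forces polynomial communication. We leave open the remaining logarithmic factors, the exponents in higher dimensions, and the exponent for two general coupling constraints shared by three or more blocks.

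\appendix

\subsection{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Let the protocol use $\Lambda$ bits, and include the shared coins in its transcript $\Pi$. The idle pairs form a path $(0,0),(0,1),(1,1),\dots,(K,K)$ with $2K$ edges. Independently for each $t$, choose a uniform edge $D_t$, and let $(a_t,b_t)$ be a uniform endpoint of it. By superadditivity of mutual information, some $t$ satisfies $\mathrm I(a_t,b_t;\Pi\mid D)\le\Lambda/m$. Fix the other edges so that this bound still holds.

Only one party's input varies on an edge, so the parties can sample the other coordinates privately. Let $\pi_{ab}$ be the resulting transcript law when $(a_t,b_t)=(a,b)$, and let $\mathrm h$ denote Hellinger distance. We use two facts from \cite{bjks}. First, the mutual information between a uniform bit and a sample from one of two laws selected by that bit is at least their squared Hellinger distance. Second, transcript laws satisfy $\mathrm h^2(\pi_{ab'},\pi_{a'b'})\le2\mathrm h^2(\pi_{ab},\pi_{a'b'})$.

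By the first fact, the average of $\mathrm h^2$ over the $2K$ edges is at most $\Lambda/m$. The second fact and the triangle inequality give
\[
\mathrm h^2(\pi_{0K},\pi_{KK})\le2\mathrm h^2(\pi_{00},\pi_{KK})\le8K^2\Lambda/m.
\]
The laws on the left have total variation distance at least $1/6$, so the left side is $\Omega(1)$.

\subsection{Proof of Lemma~\ref{lem:descent}}\label{app:descent}

Call a point \emph{regular} if $G_\eta\ne0$ there, or if it has a neighborhood on which $G_\eta$ does not take both signs and
\begin{equation}\label{eq:reg}
\iota G\ge\tfrac12,\qquad\iota G_\xi\ge-C|G_\eta|
\end{equation}
for some $\iota\in\{-1,1\}$ and some finite $C$.

\subsubsection{Regularity}
We show that every point at distance more than $1$ from $\mathbf z_{\mathbf v}$ is regular. First let $\xi\ge\ell-2$, and treat the cells of row $0$ with $\xi<\ell$ as deep labeled cells without flags.

\emph{Points farther than $1$ from all labeled cells.} Here $G=1+H_1W\ge1$. Rising and falling parts of $W(\xi,\cdot)$ are separated by flat intervals, so $W_\eta$ locally does not take both signs. Every change of $W$ with $\xi$ is either a translation, for which $|W_\xi|\le C|W_\eta|$, or a pointwise increase. Thus \eqref{eq:reg} holds with $\iota=1$.

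At the remaining points, $W$ is locally a translate of $w$. We distinguish three cases by the vertical distance to the nearest center line of a floor or crest.

\emph{Distance at least $1/3$.} Here $|W_\eta|$ is at least a positive constant, while $S_\eta$ and $T_\eta$ are bounded. Once $H_2$ is fixed, a large $H_1$ gives $G_\eta\ne0$.

\emph{Distance less than $1/3$, with a flagged pixel within $1/k$.} Such a point is away from the moving intervals. The center line therefore lies on an integer row $j$, which is even for a floor and odd for a crest. The cutoff in \eqref{eq:detour} equals $1$, and $\eta_*$ lies inside the flat part of $W$. Because of the factor $(-1)^j$, the derivatives $W_\eta$ and $S_\eta$ never have opposite signs. Moreover, $\zeta=1$ and $|\eta-\eta_*|\ge3/k$, so $|S_\eta|$ is at least a positive constant. A large $H_2$ gives $G_\eta\ne0$, whatever the value of $H_1$.

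\emph{Distance less than $1/3$, with no flagged pixel within $1/k$.} By \eqref{eq:decode}, $T$ is locally the mollified indicator of the deep cells. The strip of half-width $1/3$ around the token's center line stays more than $1/k$ inside the union of these cells, except near $\mathbf z_{\mathbf v}$. The corresponding strips of all other floors and crests miss the support of the mollified indicator, since they are at least five rows from that line, which moves by at most two rows per column. Hence $T$ is locally $1$ on the token's strip and locally $0$ on the others.

Near a moving interval, $S=0$ and $|W_\xi|\le C|W_\eta|$. Elsewhere, $W_\xi=0$, and \eqref{eq:detour} gives $|S_\xi|=|\zeta'||S_\eta|$. As in the previous case, $W_\eta$ and $S_\eta$ have the same weak sign on each side of $\eta_*$, and both vanish near $\eta_*$. Therefore $G_\eta$ locally does not take both signs, and $|G_\xi|\le C|G_\eta|$. If $G_\eta=0$ at the point, then $S=0$ and $W\in\{0,1\}$, so $G\in\{-1,1,1+H_1\}$. Thus \eqref{eq:reg} holds nearby.

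\emph{Points with $\xi\le\ell-2$.} Here $G_\xi\ge0$, and $G_\eta$ locally does not take both signs. Where $G_1\le3/4$, we have $G=G_1(\eta)$, and $G_\eta$ vanishes only on the floor $|\eta|\le1/4$, where $G=-1$. Everywhere else, $G\ge3/4$. These points are regular as well.

\subsubsection{Uniform descent}
Labels have constant size, and all rules are local. Up to integer translation, only finitely many functions can therefore occur as the restriction of $G$ to a neighborhood of a cell, independently of $n$. By compactness, there are constants $c,C,\rho_0>0$ such that, on the $\rho_0$-ball around any $\mathbf z$ with $\|\mathbf z-\mathbf z_{\mathbf v}\|\ge2$, the derivative $G_\eta$ does not take both signs, and either $|G_\eta|\ge c$ throughout or \eqref{eq:reg} holds throughout.

Choose $\theta\ge\max\{1,C,(1+\sup|G_\xi|)/c\}$, and then $\rho$ with $\rho\sqrt{1+\theta^2}\le\min\{\rho_0,1/10\}$. Choose the second component $\pm\theta$ of $\mathbf d$ with sign opposite to that of $G_\eta$ on the ball. Note that
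\[
\mathbf d^T\nabla F=d_1G+(\xi+\ell)\,\mathbf d^T\nabla G.
\]
If $|G_\eta|\ge c$, then $\mathbf d^T\nabla G\le-1$, and this expression is at most $\sup|G|-\ell\le-1/2$. If \eqref{eq:reg} holds, take $d_1=-\iota$. Then $d_1G\le-1/2$ and $\mathbf d^T\nabla G\le0$. This proves the lemma at distance more than $1/10$ from the boundary of $\mathcal R$.

\subsubsection{Boundary}
Let $\mathbf z$ be within $1/10$ of the boundary. Decreasing the larger coordinate of $\mathbf y$ moves $\mathbf z$ leftward and toward the axis $\eta=0$. This direction is feasible for $t\le\rho$ whenever $\xi\ge2\rho$.

If $\xi\ge\ell-7/2$, then $|\eta|>Y+1$ or $\xi>\xi_1+2$. Near such a point, $G\ge1$ is a nondecreasing function of $\xi$ alone, so this direction works.

If $\xi<\ell-7/2$, then $G=G_0(\eta)$ nearby. Suppose first that $G_0\le-3/4$ at $\mathbf z$. Increase the smaller coordinate of $\mathbf y$, which is feasible and moves $\mathbf z$ rightward and toward the axis. If the segment crosses the axis, it remains on the floor. Hence $G$ does not increase, and $\mathbf d^T\nabla F\le-3/4$.

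Otherwise, $|\eta|>1/4$, so $\xi>1/(4\theta)\ge2\rho$, and we move leftward and toward the axis. For small $\rho$, we have $G_0\ge-7/8$ along the segment, and
\[
\mathbf d^T\nabla F=-G_0-(\xi+\ell)\theta|G_0'|.
\]
This is at most $-1/2$ where $G_0\ge1/2$. It is also at most $-1/2$ where $-7/8\le G_0\le1/2$, since $|G_0'|$ is bounded away from zero there and $\ell$ is large.

\subsection{Proof of Lemma~\ref{lem:sim}}\label{app:sim}

The bricks are generated with independent coins. A brick changed by no modification is sampled publicly. Every other brick depends on just one coordinate $(a,b)$, which is idle or active. Let $A$ and $B$ be the indicators of $a=0$ and $b=K$. Then $AB=1$ exactly when the coordinate is active, so the required state is a public function of $AB$.

\subsubsection{The labels $u_1,u_2$}
We use the random self-reduction of \cite{gp}. Let $g_0$ and $g_1$ be the required values of $g$ for $AB=0$ and $AB=1$. Start with $(2g_0,0)$ if $g_0=g_1$, and with $(2g_0+A,B)$ otherwise. This pair has the required value of $g$. With probability $1/2$, replace $(u_1,u_2)$ by $(1-u_1,-u_2)$. Then add a uniform element of $\mathbb Z_4$ to $u_1$ and subtract it from $u_2$. The result is uniform over the eight pairs with that value.

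Given these coins, $u_1$ is a function of $A$. The bit of each labeled cell is therefore a public function of $(A,B)$, which we write as
\[
s=s_1(A)+s_2(B)+\gamma AB
\]
with integer $s_1$, $s_2$, and $\gamma$.

\subsubsection{The labels $\alpha,\beta$}
Let $\mathcal H\subset\mathbb Z_M^{2M}$ consist of the zero--one vectors with exactly $M$ ones. Every difference of two unit vectors is a difference of two elements of $\mathcal H$. The constant vector $\gamma r\mathbf 1$ has coordinate sum zero modulo $M$, so it is a sum of at most $2M^2$ such differences. Put $K\triangleq2M^2$. Padding with zero differences, choose $\mathbf h_t,\mathbf h_t'\in\mathcal H$ for $0\le t\le K$ such that
\[
\mathbf h_0=\mathbf h_0',\qquad\sum_{t=0}^K(\mathbf h_t-\mathbf h_t')=\gamma r\mathbf 1.
\]
Define $\boldsymbol\alpha_a\triangleq\sum_{t\le a}(\mathbf h_t-\mathbf h_t')$ and $\boldsymbol\beta_b\triangleq\boldsymbol\alpha_b+\mathbf h_b'$. Then
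\begin{gather*}
\boldsymbol\beta_a-\boldsymbol\alpha_a=\mathbf h_a',\qquad
\boldsymbol\beta_{a+1}-\boldsymbol\alpha_a=\mathbf h_{a+1},\\
\boldsymbol\beta_K-\boldsymbol\alpha_0=\gamma r\mathbf 1+\mathbf h_K'.
\end{gather*}
Thus $\boldsymbol\beta_b-\boldsymbol\alpha_a\in\gamma rAB\,\mathbf 1+\mathcal H$ in every allowed case.

With fresh shared coins, choose a uniform coordinate $i$ and a uniform $z\in\mathbb Z_M$. Alice and Bob set
\[
\alpha=(\boldsymbol\alpha_a)_i+z-rs_1(A),\qquad
\beta=(\boldsymbol\beta_b)_i+z+rs_2(B).
\]
Then $\beta-\alpha=rs+\nu$, where $\nu$ is a uniformly chosen entry of a vector in $\mathcal H$, and hence a uniform bit. Because of $z$, the label $\alpha$ is uniform and independent of $\nu$. This is exactly \eqref{eq:label}. Doing this independently for all labeled cells completes the proof.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Each cut leaves at most $2d/3+\delta\le3d/4$ of the longer side. Hence there are $O(\log(I/\epsilon))$ iterations, and the sums of $d^{1/4}$ and $d^{1/2}$ over them are bounded. The number of evaluations is
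\[
\sum O\big(\log(I/\epsilon)+d^{1/4}\sqrt{I/\epsilon}\big)=O\big(\sqrt{I/\epsilon}\big).
\]
Each costs $O(\log(I/\epsilon))$ bits per block. The increments in Step 8 sum to $O(c\epsilon)$, so $\sigma\le\epsilon/4$ throughout if $c$ is small.

Call a side of $\mathcal B$ \emph{inner} if it is not contained in the boundary of $\mathcal Y$. We claim that every grid point $\mathbf q$ on an inner side satisfies
\begin{equation}\label{eq:trap}
\hat f(\mathbf q)>\hat f(\mathbf p)-\sigma\|\mathbf q-\mathbf p\|.
\end{equation}
Initially there is no inner side. Step 6 preserves \eqref{eq:trap} by the triangle inequality, and afterwards the non-strict inequality holds at all newly evaluated points. Now let $\mathbf q$ be a grid point on the new side. It has been evaluated or lies between two evaluated points at most $h$ apart. By the concavity of $f^*-\frac I2\|\cdot\|^2$,
\[
\hat f(\mathbf q)\ge\hat f(\mathbf p)-\sigma\|\mathbf q-\mathbf p\|-\sigma h-Ih^2/8-2\kappa.
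\]
Since $\|\mathbf q-\mathbf p\|\ge d/6$, Step 8 restores \eqref{eq:trap}.

After Step 10, inequality \eqref{eq:trap} shows that $\mathbf p$ is not on an inner side. All its grid neighbors therefore lie in $\mathcal B$ and have been evaluated. For each feasible signed coordinate direction $\mathbf e$, the output $(\mathbf x,\mathbf p)$ satisfies
\begin{align*}
-\sigma\delta-2\kappa&\le f^*(\mathbf p+\delta\mathbf e)-f^*(\mathbf p)\\
&\le\delta\,\mathbf e^T\nabla_{\mathbf y}f(\mathbf x,\mathbf p)+I\delta^2/2.
\end{align*}
Thus $\mathbf e^T\nabla_{\mathbf y}f\ge-\epsilon/2$, and the stationarity residual in $\mathbf y$ is at most $\epsilon/\sqrt2$. The residual in each $\mathbf x_i$ is zero, because $\mathbf x_i$ is optimal for its subproblem.

\end{document}
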